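# When Invertible Mediators Hide the Arrow: A Log-Concavity Threshold and Superexponential Lower Bounds for Bivariate Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise can reveal which of two variables is the cause, and recent methods aim to preserve this ability across unobserved mediators. We establish limits on that aim for chains with strictly monotone mechanisms, when the competing backward chain may have arbitrary noise densities. First, we find an exact threshold. If all forward noises are log-concave, no sample size suffices to orient any such chain against backward chains of unknown length. If one noise is not log-concave, some chain with the same noises can be oriented against all lengths at once. Second, for bounded mechanisms we prove lower bounds that hold even when the number $T$ of mediators is known. For the tanh chains used to benchmark bivariate denoising diffusion, $e^{O(T)}$ samples detect dependence. Orientation needs $e^{\Omega(T\log T)}$ samples under uniform noise and $e^{\Omega(T^2\log T)}$ under Gaussian noise. Changing only the last noise to a Student $t$ law lowers the cost to $e^{\Theta(T)}$.

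## 1 Introduction

The joint law of two variables does not say which one causes the other unless the mechanism is restricted. The *additive noise model* (ANM) is a standard restriction. Outside exceptional cases, a law generated by an ANM has no ANM in the opposite direction [1, 2]. A similar statement holds for the *post-nonlinear* (PNL) model [3].

However, a composition of ANMs is usually not an ANM, so these results do not cover hidden intermediate variables. Cai et al. [4] and Meier et al. [5] therefore model the intermediate steps explicitly. The latter call the result an *ANM with unobserved mediators* (ANM-UM) and leave its noise laws unrestricted. They propose bivariate denoising diffusion (BiDD) and conjecture that it is consistent in this model. They also report that its accuracy stays near 95% as mediators are added to a chain with tanh mechanisms and uniform noise.

We ask how much robustness to depth any method can guarantee. We give the method the knowledge that the graph is a chain and that every mechanism is invertible.

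**Contributions.** All results concern such chains, with arbitrary noise densities allowed in the backward direction.

- **A Reversal Construction.** If the dependence between $X$ and $Y$ passes through $r$ states that are ordered by likelihood ratio, the joint law is a total variation limit of backward chains with $2r-1$ mediators (Lemma 4.1). These backward chains are themselves identifiable among invertible chains.
- **An Exact Threshold.** A sequence of noise densities admits a chain that can be oriented at unknown depth if and only if one of the densities is not log-concave (Theorem 4.4). Gaussian, uniform, Laplace and logistic noise all fall on the negative side.
- **Superexponential Lower Bounds.** For bounded mechanisms and log-concave noise, we bound the sample size in terms of both the forward and the backward depth (Theorem 4.5). No smoothness is required.
- **A Separation on the Benchmark.** For the tanh chains of [5], orientation is superpolynomially harder than detecting dependence. With a Student $t$ last noise, an explicit rule attains the optimal order $e^{\Theta(T)}$ (Corollary 5.1).

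## 2 Problem Setup

We use the chain form of the ANM-UM [5]. With $T\ge0$ mediators,
$$Z_0=X,\qquad Z_t=f_t(Z_{t-1})+\varepsilon_t\quad(1\le t\le T+1),\qquad Y=Z_{T+1}.\tag{2.1}$$
We observe independent copies of $(X,Y)$ and write $P$ for their law.

**Assumption 2.1 (Invertible Chain).** The variables $X,\varepsilon_1,\dots,\varepsilon_{T+1}$ are independent, with densities $p_X,q_1,\dots,q_{T+1}$. Each $f_t:\mathbb R\to\mathbb R$ is continuous and strictly monotone, but need not be onto.

Throughout, a *chain* satisfies this assumption. A *backward chain* exchanges the roles of $X$ and $Y$. Let $\mathcal B_L$ be the set of laws of $(X,Y)$ generated by backward chains with at most $L$ mediators, and let $\mathcal B_\infty=\bigcup_L\mathcal B_L$.

The *orientation cost* $N_L(P)$ is the least $n$ for which some possibly randomized rule on $n$ samples answers "$X$ causes $Y$"

- with probability at least $2/3$ under $P$, and
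- with probability at most $1/3$ under every law in $\mathcal B_L$.

We set $N_L(P)=\infty$ if there is no such $n$. The rule may be tailored to $P$, so a lower bound on $N_L(P)$ concerns that particular model.

Our lower bounds use only a subclass of backward chains. Call a backward chain *regular* if:

- its cause has a positive smooth density;
- its mechanisms are bounded and real-analytic;
- its mediator noises are finite Gaussian mixtures;
- its last noise is a scaled Student $t_3$ variable.

Lemma 4.3 shows that no forward chain, of any length, generates the law of a regular backward chain. Define
$$\Delta_L(P)=\inf\{\mathrm{TV}(P,Q):Q\text{ is the law of a regular backward chain with exactly }L\text{ mediators}\}.$$

**Lemma 2.2 (Two-Point Bound).** *Suppose a rule on $n$ samples answers "$X$ causes $Y$" with probability $\pi$ under $P$. For every $\eta>0$, it gives this answer with probability at least $\pi-n\Delta_L(P)-\eta$ on some regular backward chain with $L$ mediators. In particular, $N_L(P)\ge1/(3\Delta_L(P))$.*

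This is immediate from $\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$.

## 3 Limits of Prior Work

**Exact Identifiability.** The ANM and PNL theorems [1–3] exclude backward models that have one noise term. For cascades, Cai et al. [4, Theorem 1] derive a Fourier identity that the last backward noise must satisfy. They work out the linear Gaussian case and the case without mediators. Meier et al. [5] assume that no backward model exists. None of these results measures the distance to the backward models with mediators. We are not aware of a published sample-size lower bound in terms of their number.

**Time Reversal.** The reversal of a diffusion is again a diffusion [6]. Diffusion samplers exploit this to undo Gaussian noise through many small additive steps [7]. This suggests that long backward chains can imitate Gaussian forward chains. It does not address uniform or general log-concave noise, and it does not provide the rates below.

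**Monotone Posteriors.** Log-concave noise and increasing mechanisms make the cause stochastically increasing in the effect [8, 9]. Orchard et al. [10] recently used this fact to falsify causal graphs. For other noise laws, monotonicity of the posterior can fail [11, 12]. Under heavy tails the posterior can even return to the prior [13]. Our positive results turn these known facts into a quantitative test. (Gnecco et al. [14] use heavy tails for causal discovery in a different way.) The main new step is the converse: under log-concave noise, a backward chain can reproduce the entire joint law to any accuracy.

## 4 Reversing Invertible Chains

We first treat laws whose dependence passes through finitely many states. We then give a decision rule that is valid at every depth, and combine the two in our main theorems.

### 4.1 Bottlenecks and Reversal

A nonnegative function $k$ of two ordered variables is *totally positive of order two* (TP₂) if
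$$k(x,y)k(x',y')\ge k(x,y')k(x',y)\qquad\text{for }x<x',\ y<y'.$$
A law has an *ordered bottleneck of size $r$* if its density is
$$\sum_{k=1}^r w_k\,\alpha_k(x)\beta_k(y),\tag{4.1}$$
where $w_k>0$, the $\alpha_k$ and $\beta_k$ are probability densities, and $\alpha_k(x)$ and $\beta_k(y)$ are TP₂ in $(k,x)$ and $(k,y)$.

To generate (4.1) backwards, we must draw the label $k$ from $Y$ and then draw $X$ from the label. Each mediator offers one real number of memory and one addition. When two summands have very different magnitudes, their sum retains the larger one. One mediator can therefore perform a random threshold test or take a maximum with a random value. The TP₂ property lets $r-1$ threshold tests produce the label and $r$ maxima produce $X$, with every step preserving order. This gives Lemma 4.1 (proof in Appendix B).

**Lemma 4.1 (Bottleneck Reversal).** *If $P$ has an ordered bottleneck of size $r$, then $\Delta_L(P)=0$ for every $L\ge2r-1$.*

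The number of mediators does not depend on the desired accuracy. The use of independent maxima is related to max-infinite divisibility [15].

### 4.2 A Rule That Ignores Depth

Let $A,B$ be disjoint intervals of the form $(c,c']$, possibly unbounded, with $A$ to the left of $B$. Put
$$D_P(x;A,B)=P(X\le x,Y\in B)\,P(Y\in A)-P(X\le x,Y\in A)\,P(Y\in B),$$
$$V(P)=\min\Big\{\sup_{x,A,B}D_P,\ \sup_{x,A,B}(-D_P)\Big\}.$$
Thus $V(P)\ge0$, and $V(P)>0$ means that $X$ is neither stochastically increasing nor stochastically decreasing in $Y$.

**Decision Rule 1 (Monotonicity Violation).** *Let $\widehat P_n$ be the empirical law. Fix $\alpha\in(0,1)$ and put $\delta_n=\sqrt{\log(C_0/\alpha)/n}$, with $C_0$ the absolute constant in Appendix A. If $V(\widehat P_n)>8\delta_n$, conclude that $X$ causes $Y$. Otherwise abstain.*

**Lemma 4.2 (Validity at Every Depth).** *Every $Q\in\mathcal B_\infty$ has $V(Q)=0$, and under $Q$ the rule concludes that $X$ causes $Y$ with probability at most $\alpha$. If $V(P)>16\delta_n$, it does so under $P$ with probability at least $1-\alpha$. Hence $N_\infty(P)\le C\,V(P)^{-2}$ for an absolute constant $C$.*

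We measure dependence by
$$\rho(P)=\sup_{x,y}\big|P(X\le x,Y\le y)-P(X\le x)P(Y\le y)\big|.$$

**Lemma 4.3 (One Heavy Tail Suffices).** *Suppose a chain has $|f_{T+1}|\le b$, and its last noise is Student $t$ with $d$ degrees of freedom and scale $s$. Then*
$$V(P)\ge c\,\rho(P)^{d+1}>0,$$
*where $c>0$ depends only on $b,d,s$.*

Both proofs are in Appendix C. Exchanging $X$ and $Y$ in the two lemmas shows that regular backward chains are identifiable among chains of all lengths.

### 4.3 Theoretical Limits

Our first theorem identifies the noise laws under which the direction can survive an unknown number of mediators (proof in Appendix D). Densities are identified up to null sets.

**Theorem 4.4 (Log-Concavity Threshold).** *Fix $T\ge0$ and noise densities $q_1,\dots,q_{T+1}$.*

*(a) If all of them are log-concave, then every chain with these noises satisfies $\Delta_L(P)\to0$ as $L\to\infty$. Hence $N_\infty(P)=\infty$.*

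*(b) If one of them is not log-concave, then some chain with these noises has $V(P)>0$. Hence $N_\infty(P)<\infty$. Its mechanisms can be taken linear, and its cause a mixture of two Gaussians.*

Part (a) includes ordinary ANMs, such as the linear model with uniform noise. Suppose BiDD, or any other method, is correct on such a model with probability $0.95$ at some sample size. By Lemma 2.2, at that same sample size it is wrong with probability at least $0.94$ on some regular backward chain.

Our second theorem shows that bounding the depth still leaves a very large cost (proof in Appendix E).

**Theorem 4.5 (Lower Bounds at Finite Depth).** *Consider a chain in which the range of each $f_t$ lies in an interval of length $R_t<\infty$.*

*(a) Suppose all noises are log-concave and $T\ge3$. Let $S=\max_t(1+R_t\|q_t\|_\infty)$. For integers $r\ge S$ and $L\ge2r^2+3$,*
$$\Delta_L(P)\le3\sqrt r\,\Big(\frac Sr\Big)^{T/4}.$$

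*(b) Suppose the noises are Gaussian with standard deviations $\sigma_t$, and $T\ge0$. Let $R=\max_tR_t/\sigma_t$. For integers $r\ge1$ and $L\ge2r-1$,*
$$\Delta_L(P)\le(2r+1)\Big(\frac{2eR^2}{r}\Big)^{(T+1)r/8}.$$

Both proofs approximate the whole chain by one ordered bottleneck. Ordinary low-rank approximation is not enough, because the factors must remain nonnegative and ordered. In (a) we preserve these properties by a positive quadrature at the middle mediator. In (b) we use Gaussian elimination with increasing pivot locations.

Part (b) is informative even at $T=0$. A fixed Gaussian-noise ANM with a bounded invertible mechanism has $\log N_L(P)\ge(\frac1{16}-o(1))L\log L$.

## 5 Consequences for the Tanh Benchmark

The tanh chains of [5] have $f_t(z)=\tanh(z+o_t)$ with $|o_t|\le1$. The cause and the last noise have variance $1$, and the mediator noises have variance $1/2$. These variables are centered, and are either all Gaussian or all uniform. Affine rescaling of $X$ or $Y$ does not change $N_L$.

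**Corollary 5.1 (Detection versus Orientation).** *As $T\to\infty$, the following bounds hold uniformly over the offsets.*

| Noise | Orientation cost |
|---|---|
| Gaussian | $\log N_T(P)\ge(\frac1{16}-o(1))\,T^2\log T$ |
| Uniform | $\log N_T(P)\ge(\frac18-o(1))\,T\log T$ |
| Either, with the last noise replaced by a fixed Student $t$ law | $cT\le\log N_T(P)\le\log N_\infty(P)\le CT$ |

*Here $c,C>0$ do not depend on $T$. In every row, $e^{O(T)}$ samples suffice to distinguish $P$ from all laws under which $X$ and $Y$ are independent.*

The proof is in Appendix F. The last sentence of the corollary shows that weak dependence alone does not explain the first two rows.

**Discussion.** A method can score well on a benchmark because the backward alternatives it meets there come from a narrow family. Our results show that such accuracy cannot become a guarantee over invertible ANM-UMs at comparable sample sizes once the chain is deep. They have three limits.

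- They concern guarantees at a given sample size. They do not decide the pointwise consistency of BiDD.
- The superexponential bounds take effect at large depth, and we have no matching upper bounds under log-concave noise.
- The backward chains use steep mechanisms and Gaussian mixtures with widely separated scales. The model of [5] permits both. A stronger guarantee under log-concave forward noise must therefore restrict the alternatives further.

# Appendix

## A Notation and Standard Tools

We write $[r]=\{1,\dots,r\}$ and $\varphi_\tau$ for the $\mathcal N(0,\tau^2)$ density, with $\varphi=\varphi_1$. A kernel is *strictly totally positive* (STP) if all its minors on increasing arguments are positive.

**(T1) Composition formula [8].** If $k(x,y)=\int a(x,z)b(z,y)\,dz$ converges absolutely, then
$$\det[k(x_i,y_j)]_{i,j\le r}=\int_{z_1<\dots<z_r}\det[a(x_i,z_l)]\,\det[b(z_l,y_j)]\,dz.$$
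Thus composition preserves TP₂ and STP. Integration over ordered intervals also preserves TP₂, as does multiplication by a nonnegative function of one argument.

**(T2) Log-concavity [8, 16].** A log-concave density $q$ is bounded and unimodal, and $q(y-u)$ is TP₂. If $q$ is Gaussian, this kernel is STP. If a weak limit of log-concave laws has a density, it has a log-concave density.

**(T3) Shifts.** Let $\varepsilon$ have a bounded unimodal density $q$ and be independent of $(W,U,U')$. The laws of $(W,U+\varepsilon)$ and $(W,U'+\varepsilon)$ are within total variation distance
$$\mathbb E\min\{1,\|q\|_\infty|U-U'|\}.$$
This follows by conditioning, since $\|q(\cdot-h)-q\|_1\le2|h|\,\|q\|_\infty$.

**(T4) Empirical distribution functions [17].** There is an absolute constant $C_0\ge1$ such that, for every law on $\mathbb R^2$ with distribution function $F$,
$$\Pr\big(\|\widehat F_n-F\|_\infty>\delta\big)\le C_0e^{-n\delta^2}.$$

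**(T5) Horn's inequality [18].** For compact operators between Hilbert spaces, with singular values $s_1\ge s_2\ge\cdots$, we have $\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B)$.

**(T6) Positive quadrature [19, Corollary 2].** Given $N$ integrable functions on a probability space, not all with zero integral, and a set of full measure, there are at most $N$ points in that set and positive weights that reproduce all $N$ integrals.

**Signs.** Replacing suitable $Z_t$, $t\ge1$, by $-Z_t$ makes every mechanism increasing. This reflects some noises and possibly $Y$. It changes neither $\Delta_L$ nor the hypotheses of Theorems 4.4(a) and 4.5. In their proofs we therefore assume that the mechanisms increase. By (T1) and (T2), every transition density along such a chain is TP₂, and is STP if the noises are Gaussian.

## B Proof of Lemma 4.1

We build two operations on finite ordered sets, use them to reverse a finite bottleneck, and then pass to densities.

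### Step 1: Two gates

A *gate* is a random map between finite totally ordered sets of the form
$$s\mapsto h(a(s)+\xi).$$
Here $a$ is real-valued and nondecreasing, $\xi$ takes finitely many values, and $h$ is nondecreasing on the finite set of possible sums. We extend $h$ to a nondecreasing step function on $\mathbb R$ with no jump at a possible sum. The identity is a gate. A gate followed by a deterministic nondecreasing map is a gate.

*Promotion.* Order *inputs* $1<\dots<m$ below *labels* $k<k+1<\dots<r$. Let $0\le\lambda_1\le\dots\le\lambda_m\le1$. Consider the map that sends input $i$ to label $k$ with probability $\lambda_i$, otherwise leaves it in place, and fixes the labels above $k$. Label $k$ is not in its domain.

To see that this is a gate, take $\Theta\in[m+1]$ with $\Pr(\Theta\le i)=\lambda_i$ for $i\le m$, and set
$$a(\text{input }i)=-4^{-i},\qquad a(\text{label }l)=l-k,\qquad\xi=2\cdot4^{-\Theta}.$$
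For input $i$, the sum lies in $(-4^{-i},-4^{-i}/2]$ if $\Theta>i$, and in $(0,1/2]$ if $\Theta\le i$. For label $l>k$, it lies in $(l-k,l-k+1/2]$. These intervals are disjoint and correctly ordered, so they define $h$.

*Maximum.* Order labels $1<\dots<k$ below *outputs* $1<\dots<m'$. Let $\zeta$ be a random element of $[m']$. Consider the map that sends label $k$ to output $\zeta$, sends output $j$ to $\max(j,\zeta)$, and fixes the labels below $k$.

For this gate, set $\xi=4^\zeta$ and
$$a(\text{output }j)=4^j,\qquad a(\text{label }k)=4,\qquad a(\text{label }l)=-(k-l)4^{m'+1}\quad(l<k).$$
When the required result is output $v$, the sum lies in $(4^v,2\cdot4^v]$. For label $l<k$, it lies in $(a(l),a(l)+4^{m'}]$. Again the intervals are disjoint and correctly ordered.

### Step 2: Reversing a finite bottleneck

Let $\pi_i(k)$ and $\gamma_k(j)$ be strictly positive TP₂ stochastic matrices from $[m]$ to $[r]$ and from $[r]$ to $[m']$. We show that their product is a composition of $2r-1$ independent gates.

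For $i<i'$ and $l\le k$, TP₂ gives $\pi_i(k)\pi_{i'}(l)\le\pi_{i'}(k)\pi_i(l)$. Summing over $l\le k$ shows that
$$\lambda_i^{(k)}=\frac{\pi_i(k)}{\sum_{l\le k}\pi_i(l)}$$
is nondecreasing in $i$. Apply promotion gates with these probabilities for $k=r,r-1,\dots,2$. Then send all remaining inputs to label $1$. This last map is nondecreasing and is absorbed into the next gate's function $a$. Input $i$ reaches label $k$ with probability
$$\lambda_i^{(k)}\prod_{l>k}\big(1-\lambda_i^{(l)}\big)=\pi_i(k).$$

Next put $F_k(j)=\sum_{v\le j}\gamma_k(v)$ and $F_0\equiv1$ on $[m']$. The same summation shows that $\gamma_k(j)/F_k(j)$ is nondecreasing in $k$. Therefore, for $j\ge2$,
$$\frac{F_k(j-1)}{F_k(j)}\le\frac{F_{k-1}(j-1)}{F_{k-1}(j)}.$$
So $F_k/F_{k-1}$ is nondecreasing in $j$ and equals $1$ at $m'$. Let $\zeta_k$ have this distribution function, independently over $k$. Apply maximum gates with $\zeta_r,\zeta_{r-1},\dots,\zeta_1$, in that order. Label $k$ ends at $\max(\zeta_1,\dots,\zeta_k)$, whose distribution function is $F_k$.

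We have used $(r-1)+r$ gates, whatever the values of $m$ and $m'$.

### Step 3: Discretization

Fix $\eta>0$. Convolve all $\alpha_k,\beta_k$ with a narrow Gaussian. This moves $P$ by at most $\eta$, preserves TP₂, and makes all these densities positive and smooth. Let $(X,K,Y)$ follow the resulting mixture, with $K$ its label. Make three choices in order.

1. Choose a scaled $t_3$ density $q$ with $\|\alpha_k*q-\alpha_k\|_1\le\eta$ for all $k$. Let $\varepsilon\sim q$ be independent of everything else.
2. Partition the $x$-axis into $m'$ nondegenerate intervals with representatives $x_1<\dots<x_{m'}$. Let $J$ be the index of the interval containing $X$. Choose the partition so that $\mathbb E\min\{1,\|q\|_\infty|X-x_J|\}\le\eta$.
3. Partition the $y$-axis into $m$ nondegenerate intervals, and let $I$ be the index of the interval containing $Y$. By martingale convergence along refining partitions, we can ensure $\sum_k\mathbb E|\Pr(K=k\mid Y)-\Pr(K=k\mid I)|\le\eta$.

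The matrices $\pi_i(k)=\Pr(K=k\mid I=i)$ and $\gamma_k(j)=\Pr(J=j\mid K=k)$ are positive and TP₂.

Define $Q_0$ as follows. Draw $Y$ from its marginal and compute $I$. Draw $K$ from $\pi_I$ and $J$ from $\gamma_K$, and output $(x_J+\varepsilon,Y)$. The three choices and (T3) give $\mathrm{TV}(P,Q_0)\le4\eta$.

### Step 4: Making the chain regular

By Step 2, padded with identity gates, the passage from $I$ to $J$ consists of exactly $L$ gates $(a_t,\xi_t,h_t)$. Put
$$g_1(y)=a_1(I(y)),\qquad g_t=a_t\circ h_{t-1}\quad(2\le t\le L),\qquad g_{L+1}(w)=x_{h_L(w)}.$$
Then $Q_0$ is generated by
$$W_0=Y,\qquad W_t=g_t(W_{t-1})+\xi_t\quad(t\le L),\qquad X=g_{L+1}(W_L)+\varepsilon.$$
Each $g_t$ is a bounded nondecreasing step function with finitely many jumps. Almost surely $W_{t-1}$ is not a jump point of $g_t$.

Replace $g_t$ by $g_t^\tau=g_t*\varphi_\tau+\tau\tanh$. Replace $\xi_t$ by $\xi_t+\tau G_t$, with independent standard Gaussians $G_t$. This gives a regular backward chain with $L$ mediators $W_t^\tau$ and law $Q_\tau$.

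If $w_\tau\to w$ as $\tau\to0$ and $g_t$ has no jump at $w$, then $g_t^\tau(w_\tau)\to g_t(w)$. Induction on $t$ gives $g_{L+1}^\tau(W_L^\tau)\to g_{L+1}(W_L)$ almost surely. By (T3) and dominated convergence, $\mathrm{TV}(Q_\tau,Q_0)\to0$. Hence $\Delta_L(P)\le4\eta$, and $\eta$ was arbitrary. ∎

## C Proofs for Decision Rule 1

### C.1 Proof of Lemma 4.2

In a backward chain with the noises held fixed, $X$ is a monotone function of $Y$. The direction of monotonicity does not depend on the noises. So $y\mapsto Q(X\le x\mid Y=y)$ is monotone, in the same direction for every $x$. When both intervals have positive probability,
$$D_Q=Q(Y\in A)\,Q(Y\in B)\,\big[Q(X\le x\mid Y\in B)-Q(X\le x\mid Y\in A)\big],$$
and otherwise $D_Q=0$. Thus $D_Q$ never changes sign, and $V(Q)=0$.

For any sampling law, (T4) gives $\|\widehat F_n-F\|_\infty\le\delta_n$ with probability at least $1-\alpha$. On this event each of the four probabilities in $D$ is estimated within $2\delta_n$. Therefore $D$, and hence $V$, is estimated within $8\delta_n$. Both error bounds follow. Taking $\alpha=1/3$ gives the bound on $N_\infty$. ∎

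### C.2 Proof of Lemma 4.3

The function $\mathbb E[\tanh Y\mid X=x]$ is strictly monotone, so $\rho=\rho(P)>0$. For fixed $x$, write
$$\mu(A)=P(X\le x,Y\in A)-P(X\le x)P_Y(A).$$
Then $\mu(\mathbb R)=0$ and
$$D_P(x;A,B)=P_Y(A)\mu(B)-P_Y(B)\mu(A).$$
Choose $x,y$ so that $\theta=\mu((-\infty,y])$ satisfies $|\theta|\ge\rho/2$.

The Student density $q$ satisfies $|(\log q)'(v)|\le(d+1)/|v|$. Hence there is $C=C(b,d)$ such that, with $M=C/\rho$,
$$\frac{q(v-u)}{q(v-u')}\le1+\frac\rho8\qquad\text{for }v\ge M\text{ and }|u|,|u'|\le b.$$
With $U=f_{T+1}(Z_T)$, Bayes' rule gives
$$P(X\le x\mid Y=v)=\frac{\mathbb E[\mathbf 1_{X\le x}\,q(v-U)]}{\mathbb E[q(v-U)]}.$$
For $v\ge M$ this is within $\rho/8$ of $P(X\le x)$. So $|\mu(B)|\le\rho P_Y(B)/8$ for every interval $B\subseteq(M,\infty)$. Since $\mu((y,\infty))=-\theta$, we must have $y<M$.

Take $A=(-\infty,y]$, $A'=(y,M]$ and $B=(M,\infty)$. Using $\mu(A')=-\theta-\mu(B)$, we obtain
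$$|D_P(x;A,B)+\theta P_Y(B)|\le\tfrac\rho8P_Y(B),\qquad|D_P(x;A',B)-\theta P_Y(B)|\le\tfrac\rho8P_Y(B).$$
The two values of $D_P$ have opposite signs, and each has magnitude at least $\frac38\rho P_Y(B)$. Finally, $P_Y(B)\ge\Pr(\varepsilon_{T+1}>M+b)\ge c'\rho^d$ with $c'=c'(b,d,s)>0$. ∎

## D Proof of Theorem 4.4

### D.1 Log-Concave Noise

Let $U=f_{T+1}(Z_T)$ and $q=q_{T+1}$, and fix $\eta>0$. Partition the line into finitely many intervals, and discard those that $U$ hits with probability zero. Let $u_1<\dots<u_r$ be representatives of the remaining intervals, and let $K$ be the index of the one containing $U$. For a suitable partition,
$$\mathbb E\min\{1,\|q\|_\infty|U-u_K|\}\le\eta.$$
By (T3), the law $P'$ of $(X,u_K+\varepsilon_{T+1})$ is within $\eta$ of $P$. Its density is
$$\sum_{k=1}^rp_X(x)\Pr(K=k\mid X=x)\,q(y-u_k).$$

The factor $q(y-u_k)$ is TP₂ by (T2). Also $K=\kappa(Z_T)$ for a nondecreasing $\kappa$, and the kernel $\mathbf 1\{\kappa(z)=k\}$ is TP₂. If $T=0$, this kernel is $\Pr(K=k\mid X=z)$. If $T\ge1$, composing it with the transition density from $X$ to $Z_T$ shows that $\Pr(K=k\mid X=x)$ is TP₂.

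So $P'$ has an ordered bottleneck of size $r$. Lemma 4.1 gives $\Delta_L(P)\le\eta$ for all $L\ge2r-1$. Since $N_\infty\ge N_L$ for every $L$, Lemma 2.2 gives $N_\infty(P)=\infty$.

### D.2 Any Other Noise

Suppose $q=q_t$ is not log-concave, and let $\nu$ be its law. For $a>0$, let $H$ be uniform on $\{0,a\}$ and independent of the noises. Let $P_a$ be the law of $(H,H+\varepsilon_t)$. Then
$$4D_{P_a}(a/2;A,B)=\nu(B)\nu(A-a)-\nu(A)\nu(B-a).\tag{D.1}$$
For $A=(-\infty,c]$ and $B=(c,\infty)$, the right side equals $-\nu((c-a,c])$. For every $a$, this is negative for some $c$.

We claim that (D.1) is positive for some $a,A,B$. Otherwise, Lebesgue differentiation gives, for every $a>0$,
$$q(y')q(y-a)\le q(y)q(y'-a)\qquad\text{for almost every }y<y'.$$
By (T1), the positive smooth density $q^\tau=q*\varphi_\tau$ satisfies the same inequality for all $y<y'$. So $\log q^\tau(y)-\log q^\tau(y-a)$ is nonincreasing in $y$. Dividing by $a$ and letting $a\to0$ shows that $q^\tau$ is log-concave. Letting $\tau\to0$ and using (T2) contradicts the assumption on $q$.

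Fix an $a$ for which (D.1) takes both signs. Let $X=MH+G$, with $G$ an independent standard Gaussian. Set $f_t(z)=z/M$, set $f_{t+1}(z)=Mz$ if $t\le T$, and let all other mechanisms be the identity.

As $M\to\infty$, the pair $(X/M,Y/M)$ converges almost surely to $(H,H+\varepsilon_t)$ when $t\le T$. When $t=T+1$, the pair $(X/M,Y)$ does. The events in (D.1) have $P_a$-null boundaries, so both signs persist for large $M$. Positive rescaling of the coordinates does not change $V$. Thus $V(P)>0$, and Lemma 4.2 applies. ∎

## E Proof of Theorem 4.5

### E.1 Log-Concave Noise

**Step 1: Singular values.** Let $P_t$ and $p_t$ be the law and density of $Z_t$. Let $\mathcal K_t:L^2(P_t)\to L^2(P_{t-1})$ be conditional expectation. Its kernel with respect to $P_{t-1}\otimes P_t$ is $q_t(z'-f_t(z))/p_t(z')$. By unimodality,
$$\|\mathcal K_t\|_{\rm HS}^2=\int_{p_t>0}\frac{\int q_t(z'-f_t(z))^2\,P_{t-1}(dz)}{p_t(z')}\,dz'\le\int\sup_zq_t(z'-f_t(z))\,dz'\le1+R_t\|q_t\|_\infty\le S.$$
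The arithmetic–geometric mean inequality gives $\prod_{i\le j}s_i(\mathcal K_t)\le(S/j)^{j/2}$.

Let $\mathcal A$ be a product of $m\ge2$ consecutive operators. By (T5),
$$s_j(\mathcal A)^j\le\prod_{i\le j}s_i(\mathcal A)\le(S/j)^{jm/2}.$$
Therefore
$$\sum_{j>r}s_j(\mathcal A)^2\le\sum_{j>r}(S/j)^m\le r(S/r)^m.\tag{E.1}$$

**Step 2: Cutting in the middle.** Take $m=\lfloor(T+1)/2\rfloor\ge2$ and $Z=Z_m$, and put $\tau^2=r(S/r)^m$. Both halves of the chain have at least $m$ steps. Define
$$a_z(x)=\frac{p(z\mid x)}{p_m(z)},\qquad b_z(y)=\frac{p(y\mid z)}{p_Y(y)},$$
where $p(\cdot\mid\cdot)$ denotes the relevant transition density. For $z$ in a set $\Gamma$ of full $P_m$-measure, these are square-integrable probability densities with respect to $P_X$ and $P_Y$. All norms below use these measures or their product. By the Markov property, $P$ has density $\mathbb E[a_Z\otimes b_Z]$ with respect to $P_X\otimes P_Y$.

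Apply (E.1) to each half, using $r\ge S$. Projecting onto leading singular vectors gives orthogonal projections $\Pi,\Pi'$ of rank at most $r$ such that
$$\delta(z)=\|a_z-\Pi a_z\|_2,\qquad\delta'(z)=\|b_z-\Pi'b_z\|_2$$
satisfy $\mathbb E\delta(Z)^2\le\tau^2$ and $\mathbb E\delta'(Z)^2\le\tau^2$. Since $\|a_z\|_1=\|b_z\|_1=1$,
$$\epsilon(z):=\|a_z\otimes b_z-\Pi a_z\otimes\Pi'b_z\|_1\le\delta(z)+\delta'(z)+\delta(z)\delta'(z).$$
By Cauchy–Schwarz, $\mathbb E\epsilon(Z)\le2\tau+\tau^2$.

**Step 3: Quadrature.** Apply (T6) to the constant $1$, the function $\epsilon$, and the at most $r^2$ coordinates of $\Pi a_z\otimes\Pi'b_z$. The coordinates are integrable by Cauchy–Schwarz. We obtain at most $r^2+2$ nodes $z_1<z_2<\cdots$ in $\Gamma$, with positive weights $w_k$ summing to one.

Let $P'$ have density $\sum_kw_ka_{z_k}\otimes b_{z_k}$ with respect to $P_X\otimes P_Y$. The quadrature reproduces $\mathbb E[\Pi a_Z\otimes\Pi'b_Z]$ exactly, so
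$$\mathrm{TV}(P,P')\le\tfrac12\Big(\mathbb E\epsilon(Z)+\sum_kw_k\epsilon(z_k)\Big)=\mathbb E\epsilon(Z)\le2\tau+\tau^2.$$
Total variation is at most $1$, so $\mathrm{TV}(P,P')\le3\tau$.

The Lebesgue density of $P'$ has the form (4.1), with
$$\alpha_k(x)=\frac{p_X(x)\,p(z_k\mid x)}{p_m(z_k)},\qquad\beta_k(y)=p(y\mid z_k).$$
Both are TP₂. Lemma 4.1 applies for $L\ge2(r^2+2)-1$. Since $m\ge T/2$, we have $3\tau\le3\sqrt r(S/r)^{T/4}$, which proves part (a).

### E.2 Gaussian Noise

Let $k(x,y)$ be the transition density from $X$ to $Y$. It is continuous and STP. Put $\Lambda=P_X\otimes\mathrm{Leb}$ and
$$E=\int_{\substack{x_1<\dots<x_{r+1}\\y_1<\dots<y_{r+1}}}\det[k(x_i,y_j)]\ \prod_{i=1}^{r+1}\Lambda(dx_i,dy_i).$$
We show that $E$ is tiny, and then that small $E$ forces a nearby ordered bottleneck. Controlling low-rank error by averaged minors is familiar from volume sampling [20]. Elimination of totally positive matrices is also classical [21]. The additional point here is a choice of pivots that controls the error while keeping the factors ordered.

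**Step 1: Bounding the minors.** Consider one Gaussian step, rescaled to unit variance. Let $u_0<\dots<u_r$ lie in an interval of length $R$. Let $\psi_i(z)$ be the divided difference of $u\mapsto\varphi(z-u)$ at $u_0,\dots,u_i$. Row operations give
$$\det[\varphi(z_j-u_i)]=\prod_{i<j}(u_j-u_i)\,\det[\psi_i(z_j)].$$

A divided difference of order $i$ is an average of $i$th derivatives divided by $i!$. With $\mathrm{He}_i$ the Hermite polynomial and $G$ standard Gaussian,
$$\|\psi_i\|_1\le\frac{\|\varphi^{(i)}\|_1}{i!}=\frac{\mathbb E|\mathrm{He}_i(G)|}{i!}\le\frac1{\sqrt{i!}}.$$
The determinant has $(r+1)!$ terms, and its absolute value is symmetric in the $z_j$. Hence
$$\int_{z_0<\dots<z_r}\det[\varphi(z_j-u_i)]\,dz\le\prod_{i=0}^r\frac{R^i}{\sqrt{i!}}\le\Big(\frac{2eR^2}r\Big)^{r(r+1)/4}.$$
The last step uses $i!\ge(i/e)^i$ and Jensen's inequality $\sum_{i=0}^ri\log i\ge\frac{r(r+1)}2\log\frac r2$.

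Expand the minor of $k$ by (T1), and integrate the $T+1$ steps from last to first. This gives
$$E^{1/(2r+2)}\le\eta_0:=\Big(\frac{2eR^2}r\Big)^{(T+1)r/8}.\tag{E.2}$$
If $(2r+1)\eta_0\ge1$ there is nothing to prove. Otherwise fix $\eta$ with $\eta_0<\eta<1/(2r+1)$.

**Step 2: Elimination.** Set $k_0=k$ and $\Omega_0=\mathbb R^2$. Given a pivot $(x_j,y_j)\in\Omega_{j-1}$, let $\Omega_j=\{x>x_j,\ y>y_j\}$. On $\Omega_j$ define
$$k_j(x,y)=k_{j-1}(x,y)-\frac{k_{j-1}(x,y_j)\,k_{j-1}(x_j,y)}{k_{j-1}(x_j,y_j)}.\tag{E.3}$$
By Schur's determinant formula, each minor of $k_j$ is a bordered minor of $k_{j-1}$ divided by the pivot value. So $k_j$ is STP on $\Omega_j$, and $0<k_j\le k_{j-1}$ there. Moreover,
$$\prod_{i=1}^jk_{i-1}(x_i,y_i)=\det[k(x_i,y_l)]_{i,l\le j}.\tag{E.4}$$
Let $M_j=\int_{\Omega_j}k_j\,d\Lambda\le1$ be the remaining mass.

**Step 3: Choosing the pivots.** Suppose $M_j>\eta$. Choose the smallest $\bar x,\bar y$ for which each of the strips
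$$\Omega_j\cap\{x\le\bar x\},\qquad\Omega_j\cap\{y\le\bar y\}$$
has mass $\eta$ under $k_j\,d\Lambda$. These cut points exist because the marginals have no atoms, and they depend measurably on the earlier pivots.

Let $C_j$ be the intersection of the strips, and let $c$ be its mass. The two cuts divide $\Omega_j$ into four blocks. TP₂ for their masses reads
$$c\,(M_j-2\eta+c)\ge(\eta-c)^2,$$
so $c\ge\eta^2/M_j\ge\eta^2$.

Call the next pivot *admissible* if it lies in $C_j$. Suppose every admissible sequence of length $j\le r$ had $M_j>\eta$. Integrate (E.4) over admissible sequences of length $r+1$, starting with the last pivot. Each integration contributes a factor of at least $\eta^2$. The pivots increase in both coordinates, so $E\ge\eta^{2r+2}$. This contradicts (E.2).

Hence some admissible sequence of length $j$, with $1\le j\le r$, has $M_j\le\eta$. Fix it.

**Step 4: The factors are ordered.** For $i\le j$, set
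$$\ell_i(x)=\mathbf 1_{x>x_i}\,k_{i-1}(x,y_i),\qquad v_i(y)=\mathbf 1_{y>y_i}\,\frac{k_{i-1}(x_i,y)}{k_{i-1}(x_i,y_i)}.$$
Telescoping (E.3) gives
$$k-\sum_{i=1}^j\ell_i\otimes v_i=k_j\mathbf 1_{\Omega_j}+\sum_{i=1}^jk_{i-1}\mathbf 1_{\Omega_{i-1}\setminus\Omega_i}.$$
Each set $\Omega_{i-1}\setminus\Omega_i$ lies in two strips of mass $\eta$. So the right side is nonnegative and has mass at most $(2r+1)\eta<1$. Normalizing $\sum_i\ell_i\otimes v_i\,d\Lambda$ therefore gives a law $P'$ with
$$\mathrm{TV}(P,P')\le(2r+1)\eta.$$
Every term has positive mass, since $M_{i-1}>\eta$ implies $P_X(X>x_i)>0$.

For $i<j$ and $x>x_{i+1}$, equation (E.3) gives
$$\frac{\ell_{i+1}(x)}{\ell_i(x)}=\frac{k_{i-1}(x,y_{i+1})}{k_{i-1}(x,y_i)}-\frac{k_{i-1}(x_i,y_{i+1})}{k_{i-1}(x_i,y_i)}.$$
This is positive and increasing in $x$ because $k_{i-1}$ is STP. For $x\le x_{i+1}$ we have $\ell_{i+1}(x)=0$. So $\ell_{i+1}$ is $\ell_i$ times a nonnegative nondecreasing function. Products of such functions are again nonnegative and nondecreasing, so $\ell_i(x)$ is TP₂ in $(i,x)$. The same argument applies to $v_i(y)$.

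Normalizing $p_X\ell_i$ and $v_i$ shows that $P'$ has an ordered bottleneck of size at most $r$. Lemma 4.1 gives $\Delta_L(P)\le(2r+1)\eta$ for $L\ge2r-1$. Letting $\eta\downarrow\eta_0$ proves part (b). ∎

## F Proof of Corollary 5.1

**The First Two Rows.** Every range has length $2$, so $R$ and $S$ are bounded by absolute constants. Take $L=T$. For Gaussian noise, use Theorem 4.5(b) with $r=\lfloor(T+1)/2\rfloor$. For uniform noise, use Theorem 4.5(a) with $r=\lfloor\sqrt{(T-3)/2}\rfloor$. Lemma 2.2 gives the stated bounds.

**Dependence.** Let $U(x)$ be the value of $f_{T+1}(Z_T)$ when $X=x$. It increases in $x$ for every value of the noises, and $|U(x)|\le1$.

By Chebyshev's inequality and independence, all mediator noises lie in $[-2,2]$ with probability at least $(3/4)^T$. On this event and for $|x|\le1$, every argument of tanh lies in $[-4,4]$. So $U'(x)\ge\kappa^{T+1}$, where $\kappa=\operatorname{sech}^2(4)$.

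Consequently $g(x)=P(Y\le0\mid X=x)$ is nonincreasing, and
$$g(-1)-g(1)\ge2\,(3/4)^T\kappa^{T+1}\min_{[-1,1]}q_{T+1}.$$
The minimum is positive in all three rows. If $X'$ is an independent copy of $X$, then
$$\rho(P)\ge\operatorname{Cov}(\mathbf 1_{X\le0},g(X))=\mathbb E\big[\mathbf 1_{X\le0<X'}(g(X)-g(X'))\big]\ge P(X\le-1)\,P(X\ge1)\,\big(g(-1)-g(1)\big).$$
Thus $\rho(P)\ge e^{-O(T)}$. The empirical value of $\rho$ is within $3\|\widehat F_n-F\|_\infty$ of the true value, which is zero under independence. By (T4), $e^{O(T)}$ samples detect the dependence.

**The Last Row.** Lemmas 4.2 and 4.3 give
$$N_T(P)\le N_\infty(P)\le C'\rho(P)^{-2(d+1)}\le e^{O(T)}.$$

For the lower bound, any two transition laws of a mediator step differ by a shift of at most $2$. Their total variation distance is at most a constant $\theta<1$. For uniform noise this holds because the support has length $\sqrt6>2$.

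Couple two copies of the chain maximally at each mediator. They fail to meet with probability at most $\theta^T$, so $\mathrm{TV}(P,P_X\otimes P_Y)\le\theta^T$. A product law has an ordered bottleneck of size one. Lemmas 4.1 and 2.2 now give $N_T(P)\ge\theta^{-T}/3$ for $T\ge1$. ∎
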